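# Improving on the Baselines by Imitation Alone: Tight Limits for Iterated BC-Max

Claude

*Autonomous unpublished manuscript*

## Abstract

BC-Max (Marinov, Agarwal and Trofin, 2024) clones the best of several baselines in each context. In practice it is iterated, with each learned policy joining the baselines. We determine how far this loop can rise above its initial baselines without exploration. With the 0–1 loss, for which BC-Max was analyzed, the total gain never exceeds the initial training loss. With cross-entropy, with which it was implemented, the gain can grow exponentially with the number of rounds as soon as the horizon $H$ is two. The largest growth factor per round is exactly $H$ for arbitrary models, $(0.556\ldots+o(1))H/\ln H$ for convex classes of logits, and $\Theta(\sqrt{H/\ln H})$ for unconstrained logistic regression. For $H=1$ the growth is polynomial, and we find its order. Finally, with logistic regression the loop can stay on a plateau for exponentially many rounds before a large gain, and predicting whether the gain will come is PSPACE-hard.

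## 1 Introduction

Imitation learning is usually judged by how little it loses to its teachers. Marinov et al. (2024) prove a guarantee of this kind for BC-Max, which runs $K$ baselines on each context and clones the trajectory with the highest return. Their compiler experiments go further. They start from one baseline, clone it, add the greedy version of the clone to the baselines, and repeat. They report gains over the initial baseline, both with and without forced exploration.

Their regret bound does not account for such gains. Without exploration the corpus is fixed and every rollout is deterministic, so a new trajectory appears only when a clone fails to reproduce its training data. One might therefore expect the total improvement to be limited by the initial imitation error. We show that this is true for the algorithm they analyze and false for the algorithm they implement. Our contributions are as follows.

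- **A two-sided regret bound.** Under the 0–1 loss, the gain $G_T$ after $T$ rounds is at most the initial training loss $L_1$. Hence no number of rounds can beat the baselines by more than the order of the original regret bound.
- **Tight rates for cross-entropy.** We determine the largest possible ratio $G_T/L_1$, as shown below. The matching examples for convex and linear classes have at most two parameters. In one, the baseline is exactly realizable and has return near $0$, yet the loop reaches return $1$.
- **Long plateaus.** Under the 0–1 loss, a uniformly weighted corpus of $n$ contexts allows at most $nH$ productive rounds. With logistic regression, the loop can simulate any polynomial-space computation.

| Loss and class | Largest $G_T/L_1$ for $H=1$ | Largest $G_T/L_1$ for $H\ge2$ |
|---|---|---|
| 0–1, arbitrary | $1$ | $1$ |
| Cross-entropy, linear | $\Theta(\sqrt T)$ | exponential in $T$, base $\Theta(\sqrt{H/\ln H})$ |
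| Cross-entropy, convex | $\Theta(\sqrt T)$ | exponential in $T$, base $(2w+o(1))H/\ln H$ |
| Cross-entropy, arbitrary | $T/\ln2$ | $(1+H+\dots+H^{T-1})/\ln 2$ |

Here $w=\max_z z/(1+e^z)=0.278\ldots$. Statements about the base hold for both the lower and upper limits of the $T$-th root as $T\to\infty$. The base exceeds $1$ for every $H\ge2$, and its asymptotics refer to $H\to\infty$.

## 2 Setting and Related Work

### 2.1 Problem setting

**Contextual MDP setting.** A finite corpus of contexts carries fixed probability weights $D$, and $\mathbb E$ denotes the average under $D$. Each context $x$ defines a deterministic MDP whose episodes have between $1$ and $H$ steps. As in inlining, there are two actions, written $\pm1$. A trajectory $\tau$ has return $r(\tau)\in[0,1]$.

The baselines are deterministic, and $\tau_0(x)$ is the best baseline trajectory in context $x$. A deterministic policy $\pi$ generates $\tau_\pi(x)$, and its regret is the mean of $r(\tau_0(x))-r(\tau_\pi(x))$. Negative regret means that $\pi$ beats the baselines.

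**Learning setup.** The learner has a class $\mathcal F$ of real-valued score functions on states. The greedy policy $\pi_f$ plays $+1$ at $s$ if and only if $f(s)\ge0$. The *margin* of $f$ on a pair $(s,a)$ is $af(s)$. An *archive* $\tau$ assigns one trajectory to each context, and

$$L(f;\tau)=\mathbb E\sum_{(s,a)\in\tau(x)}\ell(af(s)).$$

For the *0–1 loss*, the summand is $\mathbf 1(\pi_f(s)\ne a)$ instead. A *surrogate* is a continuous nonincreasing $\ell$ with $\ell(0)>0$ and $\lim_{z\to\infty}\ell(z)=0$. The main example is *cross-entropy*, for which we write

$$\ell(z)=\ln(1+e^{-z}),\qquad p(z)=-\ell'(z)=\frac1{1+e^z}.$$

Note that $\ell(z)\ge p(z)$, $\ell(z)\ge -z$ and $\ell(z)\le e^{-z}$.

We call $\mathcal F$ *linear* if it is a vector space, as in unconstrained logistic regression. We call it *convex* if it is a convex set, which also allows norm constraints and fixed offsets.

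**Goal.** Algorithm 1 below produces archives $\tau_1,\tau_2,\ldots$. Its gain is

$$G_T=\mathbb E[r(\tau_T(x))-r(\tau_0(x))].$$

This is the advantage of the per-context oracle of Marinov et al. over the initial baselines. On the corpus, it also bounds the advantage of every policy learned so far. We seek the supremum of $G_T/L_1$ over instances.

These are extremal results, and we do not claim that the compiler experiments attain them. They concern fixed weights and no forced exploration, as in the exploration-free experiment in Section 5.3 of Marinov et al.

### 2.2 Related work

**Behavior cloning.** Ross and Bagnell (2010) give the classical analysis of compounding errors. Foster et al. (2024) obtain horizon-free guarantees under realizability, and Rohatgi et al. (2025) show that misspecification brings a factor of $H$ back for next-token objectives. These works concern a fixed demonstrator. Here the target changes in response to the learner's errors.

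**Imitating one's own successes.** Training on the best trajectories found so far appears in Liang et al. (2017) and, in a related form, in Oh et al. (2018). Recent analyses of self-improvement obtain progress by sampling from a stochastic model and filtering the samples (Huang et al., 2025; Liu et al., 2026; Russo, 2026). Our loop never samples. Zhang et al. (2024) show that low-temperature decoding can let a single fit beat its demonstrators. We quantify how such gains compound, and know of no earlier tight bounds for this loop.

**Self-training.** The closest mathematical precedent is Kumar et al. (2020). For self-training with the ramp loss, they bound error growth exponentially under distribution shift and linearly on a fixed distribution. For $H=1$, Lemma 3.1 is the familiar monotonicity of hard-label training (Celeux and Govaert, 1992), and Theorem 3.4 parallels that linear bound. Our exponential growth occurs on a fixed corpus. Our upper bounds also control the weight of relabeled contexts under any acceptance rule, so they give a $\sqrt T$ drift bound for ordinary logistic self-training.

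**Complexity of iterative methods.** The $k$-means method can take exponentially many rounds (Vattani, 2011). Both $k$-means (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019) can simulate polynomial space. Section 5 follows their idea of treating a training loop as a computer, with a different construction.

## 3 Algorithm and Gain Bounds

**Algorithm.** Each round applies BC-Max to the initial baselines together with all earlier greedy policies.

> **Algorithm 1: Iterated BC-Max without exploration**
>
> For $t=1,\dots,T$:
> 1. Choose $f_t\in\arg\min_{f\in\mathcal F}L(f;\tau_{t-1})$ and set $\pi_t=\pi_{f_t}$.
> 2. For each $x$, set $\tau_t(x)=\tau_{\pi_t}(x)$ if this has a higher return than $\tau_{t-1}(x)$. Otherwise set $\tau_t(x)=\tau_{t-1}(x)$.

We consider runs in which the minimizers exist. Write $L_t=L(f_t;\tau_{t-1})$. A context *changes* in round $t$ if $\tau_t(x)\ne\tau_{t-1}(x)$, and $m_t$ is the weight of these contexts. The gain is at most the weight of the contexts that ever change, so $G_T\le\sum_{t\le T}m_t$.

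**Lemma 3.1.** *Suppose a pair has loss at least $\ell_-$ when the greedy policy disagrees with it, and at most $\ell_+$ when the greedy policy agrees. Then*

$$\ell_-m_t\le L_t,\qquad L_{t+1}\le L(f_t;\tau_t)\le L_t+(H\ell_+-\ell_-)m_t.$$

*Proof.* Suppose $x$ changes in round $t$. Since transitions are deterministic, $\pi_t$ disagrees with some pair of $\tau_{t-1}(x)$, so this trajectory costs $f_t$ at least $\ell_-$. Its replacement was generated by $\pi_t$ and costs $f_t$ at most $H\ell_+$. Average over $x$ and use the optimality of $f_{t+1}$. ∎

**The 0–1 loss.** Under this loss, every change uses up training error.

**Theorem 3.2.** *For the 0–1 loss and every $T$, we have $G_T\le\sum_{t\le T}m_t\le L_1$. On a uniformly weighted corpus of $n$ contexts, at most $nH$ rounds change the archive.*

*Proof.* Lemma 3.1 with $(\ell_-,\ell_+)=(1,0)$ gives $m_t\le L_t-L_{t+1}$ for $t<T$, and $m_T\le L_T$. Sum these inequalities. For the second claim, $L_1\le H$ and every nonzero $m_t$ is at least $1/n$. ∎

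Marinov et al. assume that some policy in a finite class $\Pi$ reproduces $\tau_0(x)$ with probability at least $1-\epsilon$. For returns in $[0,1]$, their argument bounds the population regret of $\pi_1$ by $O(H\epsilon+H\ln(2|\Pi|/\delta)/n)$. The same quantity limits the improvement of all iterates.

**Corollary 3.3.** *Under this assumption, run Algorithm 1 over $\Pi$ with the 0–1 loss on $n$ i.i.d., uniformly weighted contexts. With probability at least $1-\delta$, the population regret satisfies, for all $t$,*

$$\mathrm{Reg}(\pi_t)\ge-4H\epsilon-\frac{2H\ln(2/\delta)+2\ln(2|\Pi|/\delta)}n.$$

*Proof.* Let $q(\pi)$ be the probability that $\pi$ strictly beats $\tau_0(x)$, and let $\hat q(\pi)$ be its empirical version. Then $-\mathrm{Reg}(\pi)\le q(\pi)$. Let $\hat\epsilon$ be the empirical mismatch rate of the policy in the assumption. A context on which $\pi_t$ beats $\tau_0$ has changed by round $t$, so Theorem 3.2 gives $\hat q(\pi_t)\le L_1\le H\hat\epsilon$.

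For $Z\sim\mathrm{Bin}(n,q)$, the means of $e^{-Z}$ and $e^Z$ are at most $e^{-nq/2}$ and $e^{2nq}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$q(\pi)\le2\hat q(\pi)+\frac{2\ln(2|\Pi|/\delta)}n\ \text{ for all }\pi,\qquad \hat\epsilon\le2\epsilon+\frac{\ln(2/\delta)}n.$$

Combining the inequalities proves the claim. ∎

**Surrogate losses.** A surrogate also charges for actions that the model takes with low confidence. Accepting a greedy rollout can therefore raise the training loss.

**Theorem 3.4.** *For every surrogate and every class, $G_T\le L_1(1+H+\dots+H^{T-1})/\ell(0)$.*

*Proof.* Lemma 3.1 with $\ell_-=\ell_+=\ell(0)$ gives $m_t\le L_t/\ell(0)$ and $L_{t+1}\le HL_t$. ∎

This proof only needs $L(f_{t+1};\tau_t)\le L(f_t;\tau_t)$. It therefore also covers neural networks trained by warm-started descent.

**Convex and linear classes.** For these classes, first-order optimality imposes further limits.

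**Theorem 3.5.** *Consider cross-entropy. Below, $C_H$ depends only on $H$.*

1. *If $\mathcal F$ is convex and $H\ge2$, then $G_T\le C_HL_1g^T$ with $g=(2w+o(1))H/\ln H$.*
2. *If $\mathcal F$ is linear and $H\ge2$, then $G_T\le C_HL_1g^T$ with $g=O(\sqrt{H/\ln H})$.*
3. *If $\mathcal F$ is convex and $H=1$, then $G_T\le5L_1\sqrt T$.*

*Proof.* Fix $t<T$. For each pair in $\tau_t(x)$, let $z$ and $z'$ be its margins under $f_t$ and $f_{t+1}$. Unindexed sums run over these pairs. If $x$ changed in round $t$, all its $z$ are nonnegative. Otherwise $\sum\ell(z)$ is its contribution to $L_t$.

Differentiating the loss at $f_{t+1}$ in the direction $f_t-f_{t+1}$ gives

$$\mathbb E\sum p(z')(z'-z)\ge0.\tag{1}$$

We also use an elementary fact. Suppose nonnegative sequences satisfy $y_{t+1}\le Ay_t+BL_t$ and $L_{t+1}\le Cy_t+L_t$, with $A\ge1$ and $B,C>0$. Then, by substitution,

$$y_{t+1}+\sqrt{B/C}\,L_{t+1}\le\big(A+\sqrt{BC}\big)\big(y_t+\sqrt{B/C}\,L_t\big).\tag{2}$$

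*Part 1.* For $\lambda>0$ and all real $z,z'$, we claim that

$$\lambda\mathbf 1(z'\le0)+p(z')(z'-z)\le e^{2\lambda}\ell(z).\tag{3}$$

Convexity of $\ell$ gives $p(z')(z'-z)\le\ell(z)$, which settles the case $z'>0$. If $z\le0$, then $\ell(z)>1/2$, so the left side is at most $(1+2\lambda)\ell(z)$. If $z'\le0<z$, the left side is at most

$$\lambda-z/2\le\tfrac12e^{2\lambda-z}\le e^{2\lambda}p(z)\le e^{2\lambda}\ell(z).$$

This proves (3).

Let $I(x)$ indicate a change in round $t+1$, which requires some $z'\le0$. Consider $\lambda I(x)+\sum p(z')(z'-z)$. If $x$ did not change in round $t$, this is at most $e^{2\lambda}\sum\ell(z)$ by (3). If it did, this is at most $\lambda+wH$, because $p(z')(z'-z)\le p(z')z'\le w$. Averaging and using (1) gives

$$m_{t+1}\le(1+wH/\lambda)\,m_t+(e^{2\lambda}/\lambda)\,L_t.$$

Lemma 3.1 gives $L_{t+1}\le Hm_t+L_t$ and $m_1\le L_1/\ln2$. By (2), the claim holds with

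$$g=1+wH/\lambda+\sqrt{He^{2\lambda}/\lambda}.$$

Choose $e^{2\lambda}=H/\ln^2H$. The middle term is then $(2w+o(1))H/\ln H$, and the last is $o(H/\ln H)$.

*Part 2.* In a linear class we may also differentiate in the directions $\pm f_t$, which gives $\mathbb E\sum p(z')z=0$. Negative $z$ occur only in contexts that did not change in round $t$. Hence

$$\mathbb E\sum_{z>0}p(z')z=\mathbb E\sum_{z<0}p(z')|z|\le L_t.\tag{4}$$

Define $P_t=\mathbb E\max_{(s,a)\in\tau_{t-1}(x)}p(af_t(s))$. Then $m_t\le2P_t$ and $P_1\le L_1$.

Let $S$ be the set of contexts with some $z\le\lambda$. On $S$, the maximum defining $P_t$ is at least $p(\lambda)$: this is immediate for unchanged contexts, and for changed contexts the maximum is at least $1/2$. Thus $D(S)\le(1+e^\lambda)P_t$. Outside $S$, we have $\lambda\max p(z')\le\sum p(z')z$. By (4) and Lemma 3.1,

$$P_{t+1}\le(1+e^\lambda)P_t+L_t/\lambda,\qquad L_{t+1}\le2HP_t+L_t.$$

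By (2), the claim holds with $g=1+e^\lambda+\sqrt{2H/\lambda}$. Take $\lambda=\frac14\ln H$.

*Part 3.* For $H=1$, Lemma 3.1 gives $L_{t+1}\le L(f_t;\tau_t)\le L_t$. Abbreviate $p=p(z)$ and $p'=p(z')$. The Bernoulli relative entropy satisfies

$$\ell(z)-\ell(z')-p'\cdot(z'-z)=\mathrm{kl}(p'\|p)\ge\frac{(p-p')^2}{2(p+p')}.$$

The inequality holds because $q\mapsto\mathrm{kl}(q\|p)$ has second derivative at least $1/q$. By (1), $\mathbb E\,\mathrm{kl}(p'\|p)\le L_t-L_{t+1}$. Since $\mathbb E(p+p')\le2L_1$, Cauchy–Schwarz gives

$$\mathbb E|p-p'|\le2\sqrt{L_1(L_t-L_{t+1})}.$$

Let $q_t(x)=p(af_t(s))$, where $(s,a)=\tau_0(x)$. Then $|q_{t+1}-q_t|=|p-p'|$, whichever action is currently archived. A context's first change requires $q_t\ge1/2$. Therefore

$$G_T\le2\,\mathbb E\max_{t\le T}q_t\le2L_1+4\sum_{t<T}\sqrt{L_1(L_t-L_{t+1})}\le\big(2+4\sqrt{T-1}\big)L_1\le5L_1\sqrt T.\qquad∎$$

## 4 Lower bounds

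We now match each bound on $G_T/L_1$ using a single baseline. Theorem 3.2 is attained by one one-step context in which the baseline earns $0$ and the only policy in the class earns $1$. The other examples use two kinds of context.

- A **fork** starts at a root state. Action $-1$ ends the episode with return $0$. Action $+1$ leads through $H-1$ further states, whatever is played there, and gives return $1$. This resembles an inlining decision that exposes new call sites.
- An **anchor** has one step. The baseline's action earns $1$ and the other action earns $0$, so an anchor never changes.

Different contexts have disjoint states. When forks are indexed by integers, $A_k$ denotes the archive that plays $+1$ throughout forks $j\le k$ and plays $-1$ on the other forks. The baseline produces $A_0$. We leave weights unnormalized, which does not affect $G_T/L_1$.

**Tightness for arbitrary classes.**

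**Theorem 4.1.** *For every surrogate and all $H,T\ge1$, the supremum of $G_T/L_1$ equals $(1+H+\dots+H^{T-1})/\ell(0)$.*

*Proof.* Fix $0<g<H$ and take forks $j=1,\dots,T$ with weights $g^j$. Let $\mathcal F=\{f^1,\dots,f^T\}$. At every state of fork $j$, let $f^i$ equal $M$ if $j<i$, $\delta$ if $j=i$, and $-M$ if $j>i$.

Consider $A_k$ with $k<T$, and let $\delta\downarrow0$ and $M\to\infty$.

- The loss of $f^{k+1}$ tends to $g^{k+1}\ell(0)$.
- For $i\le k$, fork $k$ alone costs $f^i$ at least $Hg^k\ell(\delta)$.
- For $i>k+1$, forks $k+1$ and $k+2$ cost $f^i$ at least $(g^{k+1}+g^{k+2})\ell(0)$.

For small $\delta$ and large $M$, the unique minimizer is therefore $f^{k+1}$, and it turns $A_k$ into $A_{k+1}$. The ratio $G_T/L_1$ tends to $(1+g+\dots+g^{T-1})/\ell(0)$. Let $g\uparrow H$ and compare with Theorem 3.4. ∎

**Tightness for convex classes.** The next examples move a threshold through the forks. Once a fork is accepted, training tries to raise the confidence on its new states. This pushes the threshold past the next, heavier fork.

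For $b,c>0$ and $1\le g<e^b$, define

$$u_i=g^{-i}\big[b\,p(bi)+(H-1)c\,p(ci)\big],\qquad \rho_i=g^i\,b\,p(bi),$$

$$U=\sum_{i\ge1}u_i,\qquad R=\sum_{i\ge0}\rho_i,\qquad W=\sum_{i\ge1}i(u_i+\rho_i),\qquad X=U-R-(1-1/g)W.$$

The accepted forks will contribute $U$ to the gradient, and the remaining forks will oppose them with $R$. Note that $X>0$ implies $U>R$.

**Lemma 4.2.** *There are parameters with $1<g<e^b$ for each of the following.*

1. *$X>0$, for any given $H\ge2$.*
2. *$U>R$ and $g=\kappa H/\ln H$, for any fixed $0<\kappa<2w$ and all large $H$.*
3. *$X>0$ and $g=\frac12\sqrt{H/\ln H}$, for all large $H$.*

*Proof.* For part 1, take $b=c=\ln2$ and let $S=\sum_{i\ge1}(1+2^i)^{-1}>1/2$. At $g=1$, we have $X=b\big((H-1)S-1/2\big)>0$. By continuity, $X>0$ for some $g>1$.

For the other parts take $b=\ln H$. Then $\rho_0=b/2$ and $\rho_i\le b(g/H)^i$. Since $g=o(H)$,

$$\sum_{i\ge0}(1+i)\rho_i=(1/2+o(1))\ln H.\tag{5}$$

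For part 2, choose $c$ with $c\,p(c)=w$. Then $U\ge(H-1)w/g=(w/\kappa-o(1))\ln H$, which exceeds (5).

For part 3, take $c=1$. The terms of $X$ involving the $u_i$ sum to at least

$$\frac{u_1}g-\sum_{i\ge2}(i-1)u_i=\frac H{g^2}\big(p(1)-p(2)+o(1)\big).$$

Here $H/g^2=4\ln H$ and $p(1)-p(2)>0.14$. This exceeds (5), which bounds the remaining terms. ∎

**Theorem 4.3.** *Suppose $1<g<e^b$ and $U>R$. There is a constant $C$ such that, for every $T$, some instance with a convex one-parameter class has the following properties under cross-entropy.*

- *The baseline is a greedy policy of the class.*
- *The baseline's mean return and $L_1$ are both at most $Cg^{-T}$.*
- *The policy $\pi_T$ has return $1$ in every context.*

*Proof.* Choose $J$ with $\sum_{i=1}^Ju_i>R$, and take forks $j=1-J,\dots,T$ with weights $g^j$. For $\theta\in[0,T+1]$, fork $j$ has score $b(\theta-j)$ at its root and $c(\theta-j)$ at its other states. The baseline is the greedy policy for $\theta=1/2$.

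Let $\Lambda_k(\theta)$ be the unnormalized loss on $A_k$. For $0\le k<T$,

$$-\Lambda_k'(k+1)=g^{k+1}\Big(\sum_{i=1}^{k+J}u_i-\sum_{i=0}^{T-k-1}\rho_i\Big)>0.$$

By convexity, the minimizer exceeds $k+1$, so the next archive is $A_{k'}$ with $k'\ge k+1$. On $A_T$ the minimizer is $T+1$. Hence $\pi_T$ takes every fork.

The total weight is at least $g^T$. The forks $j\le0$ have weight at most $J$, and

$$\Lambda_0(1)\le HJ+g\sum_{i\ge0}(ge^{-b})^i.$$

Both bounds are independent of $T$, so normalizing completes the proof. ∎

With Lemma 4.2, this matches Theorem 3.5(1), including the constant $2w$.

The example satisfies the realizability assumption of Marinov et al. with $\epsilon=0$. On it, the 0–1 version of the loop never changes a trajectory, while the cross-entropy version reaches regret arbitrarily close to $-1$. This already happens for $H=2$.

The loop does not need to know which forks are good. If the two returns are swapped on all forks beyond some $j^*\in\{0,\dots,T\}$, the same proof shows that the archive reaches the optimum $A_{j^*}$ within $j^*$ rounds.

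**Tightness for linear classes.** An unconstrained model could gain confidence by rescaling its scores, without moving the threshold. We use anchors to prevent this.

**Theorem 4.4.** *Suppose $X>0$ for parameters $(b,c,g_0)$ with $1<g_0<e^b$. There is a constant $C$ such that, for every $T$, some instance of unconstrained two-parameter logistic regression has $L_1\le Cg_0^{-T}$ and $G_T\ge1/C$.*

*Proof.* Put $F=(g-1)^2W/g$. Both $X$ and $F$ are continuous in $g\in(1,e^b)$, with $F>0$, and $X\to-\infty$ as $g\uparrow e^b$. Fix $g>g_0$ just below the first zero of $X$ above $g_0$, so that

$$0<X<F.\tag{6}$$

*The instance.* We will choose $\delta,F_\delta,M,J>0$ independently of $T$. The parameters are $(\alpha,\beta)\in\mathbb R^2$. For each $j=-J,\dots,T+J$, take:

- a fork of weight $g^j$, with score $b(\beta-\alpha(j-\delta))$ at its root and $c(\beta-\alpha(j-\delta))$ elsewhere;
- an anchor of weight $g^jF_\delta/M$, with score $M(\beta-\alpha j)$ and baseline action $-1$.

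Fix $0\le k<T$ and substitute $\gamma=\beta-\alpha(k+1)$. The loss on $A_k$, divided by $g^{k+1}$, is a truncation of

$$\Psi_\delta(\alpha,\gamma)+F_\delta\sum_{i\in\mathbb Z}g^i\,\frac{\ell(M(\alpha i-\gamma))}M\tag{7}$$

that retains all terms with $|i|\le J$. Here

$$\Psi_\delta=\sum_{i\ge1}g^{-i}\Big[\ell\big(b(\gamma+\alpha(i+\delta))\big)+(H-1)\ell\big(c(\gamma+\alpha(i+\delta))\big)\Big]+\sum_{i\ge0}g^i\ell\big(b(\alpha(i-\delta)-\gamma)\big).$$

Since $1<g<e^b$, the series $\Psi_\delta$ and its derivatives converge uniformly for $(\alpha,\gamma)$ near $(1,0)$ and $\delta\in[0,1/2]$. The function $\Psi_\delta$ is strictly convex there, and $\nabla\Psi_0(1,0)=(-W,\ R-U)$.

*The limiting loss.* We have $0\le\ell(Mz)/M-\max(-z,0)\le e^{-M|z|}/M$. Hence, as $M\to\infty$, (7) converges uniformly near $(1,0)$ to

$$\Lambda(\alpha,\gamma)=\Psi_\delta(\alpha,\gamma)+F_\delta\Big(\max(\gamma,0)+\frac\gamma{g-1}+\frac{\alpha g}{(g-1)^2}\Big).$$

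Define $F_\delta$ by $\partial_\alpha\Lambda(1,0)=0$. Then $F_\delta$ is continuous in $\delta$, and $F_0=F$. For $\delta=0$, the left and right $\gamma$-derivatives of $\Lambda$ at $(1,0)$ are $-X$ and $F-X$. By (6), they are negative and positive respectively.

Fix $\delta\in(0,1/2)$ small enough to preserve these signs and keep $F_\delta>0$. Then $0$ is a subgradient of $\Lambda$ at $(1,0)$. By strict convexity, $(1,0)$ is the unique minimizer in a neighborhood.

*The finite loss.* Take a closed disc $N$ centered at $(1,0)$ in that neighborhood, small enough that $\alpha>0$ and $|\gamma/\alpha|<\delta$ on $N$. On its boundary, $\Lambda$ exceeds $\Lambda(1,0)$ by a fixed positive amount.

Choose $M$, and then $J$, so large that every truncation of (7) retaining $|i|\le J$ is larger on the whole boundary than at the center. These truncations are convex on $\mathbb R^2$. They therefore attain their global minima, and only inside $N$.

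For parameters in $N$, the scores on fork $j$ are positive for $j\le k+1$ and negative otherwise. Each round thus turns $A_k$ into $A_{k+1}$. Before normalization, the gain is at least $g^T$, the initial loss is $O(1)$, and the total weight is $\Theta(g^T)$, with constants independent of $T$. ∎

With Lemma 4.2, this gives exponential growth for every $H\ge2$ and matches Theorem 3.5(2).

**Tightness for horizon one.**

**Theorem 4.5.** *For $H=1$ and all large $T$, some instance of unconstrained two-parameter logistic regression has $G_T\ge L_1\sqrt T/(240e)$.*

*Proof.* Take one-step contexts $j=-2T,\dots,2T$ with weights $e^{-j/T}$ and scores $\beta-\alpha j$. Those with $j\le T$ are forks, and the others are anchors with action $-1$. Add one anchor with weight $1$, action $-1$ and score $F\alpha$, where $F=900T$.

Consider $A_k$ with $0\le k\le T$. On a sublevel set of the loss, the extra anchor bounds $\alpha$ from above, context $0$ bounds $\beta$ from below, and context $2T$ bounds $\beta-2T\alpha$ from above. The set is therefore bounded, and a minimizer exists.

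At $\alpha=4/\sqrt F$ and $\beta=\alpha k$, the unnormalized loss is at most

$$e^2(1+2/\alpha)+F\alpha+1\le8\sqrt F=240\sqrt T.$$

The extra anchor costs at least $F\alpha$, so every minimizer has $\alpha\le8/\sqrt F\le1/(3\sqrt T)$. If $\alpha\le0$, then for each $i=1,\dots,T$ one of the contexts $-i$ and $T+i$ has nonpositive margin. The loss is then at least $Te^{-2}\ln2$. For large $T$, every minimizer thus has $\alpha>0$.

Fix the minimizing $\alpha$ and suppose $k<T$. At $\beta=\alpha(k+1)$, the negative $\beta$-derivative of the loss, divided by $e^{-(k+1)/T}$, is

$$\sum_{i=1}^{2T+k+1}e^{i/T}p(\alpha i)-\sum_{i=0}^{2T-k-1}e^{-i/T}p(\alpha i)\ \ge\ \sum_{i=1}^{2T}\frac{2i}T\,p(\alpha i)-\frac12.$$

For $i\le\lceil2\sqrt T\rceil$, we have $\alpha i\le1$ and $p(\alpha i)\ge1/4$. These terms alone sum to at least $1$, so the expression is positive. The minimizer therefore has $\beta>\alpha(k+1)$, and the next archive is $A_{k'}$ with $k'\ge k+1$. After $T$ rounds, the unnormalized gain is at least $T/e$. ∎

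## 5 Case study: When can the loop be stopped?

Marinov et al. observe that their policies appear to stabilize after a few iterations. For the 0–1 loss, Theorem 3.2 bounds the number of productive rounds polynomially. No such bound holds for logistic regression.

Instances in this section are given explicitly by their transition graphs and rational weights, rewards and features.

**Theorem 5.1.** *Fix a rational $\xi\in(0,1/4)$. Consider unconstrained logistic regression with at most two nonzero features per state.*

1. *For every $k\ge1$, some instance with $O(k)$ states, contexts, parameters and horizon has $G_t\le\xi$ for all $t<2^k-1$, and $G_{2^k-1}\ge1/4$. Every round up to that point changes the archive.*
2. *It is PSPACE-hard to distinguish instances with $G_t\le\xi$ for all $t$ from instances with $G_t\ge1/4$ for some $t$.*

*Proof.* We show that retraining lets each rollout read a memory written by the previous one.

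*The memory.* For a memory of $d$ bits, use parameters $\theta_0,\dots,\theta_d$ and put $\omega=1/(3d+7)$. For each $i\ge1$, take two anchors with score $\theta_i$: one with action $+1$ and weight $2\omega$, and one with action $-1$ and weight $\omega$. For $i=0$, do the same with weights $5\omega$ and $2\omega$. Add a main context of weight $1$, which is half the total.

The main context is an acyclic graph of depth at most $H$, with two kinds of state.

- A *read state* for bit $i$ has score $\delta(\theta_i-\theta_0)$, where $\delta=\omega/(100H)$. The action selects the next state.
- A *write state* for bit $i$ has score $\theta_i$. Both actions give the same reward and the same continuation.

Every path will visit at most one write state per bit. The *memory* of a trajectory is the vector $y\in\{0,1\}^d$ indicating which bits it writes.

Suppose the archived trajectory has memory $y$ and plays $+1$ at its write states. The anchors ensure that the loss has a minimizer. Let $\sigma(z)=p(-z)$. Read states contribute at most $\delta H$ in absolute value to each partial derivative, so at the minimizer

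$$\big|(3\omega+y_i)\sigma(\theta_i)-(2\omega+y_i)\big|\le\frac\omega{100}\quad(i\ge1),\qquad\big|7\omega\,\sigma(\theta_0)-5\omega\big|\le\frac\omega{100}.$$

Up to an error of $1/100$, we thus have $\sigma(\theta_0)=5/7$, while $\sigma(\theta_i)=2/3$ if $y_i=0$ and $\sigma(\theta_i)\ge3/4$ if $y_i=1$. Hence the greedy policy plays $+1$ at all write states. At a read state for bit $i$, it plays $+1$ exactly when $y_i=1$.

The next rollout therefore executes the graph as a branching program on input $y$. Let the baseline play $-1$ at read states and $+1$ at write states, so that it executes the program on input $0$.

*Part 1.* Use $d=k+1$ bits, and let the program increment a binary counter. It scans from the lowest bit, keeps the carry in the state, and visits a write state whenever an output bit is $1$. This takes $O(k)$ states.

Writing the bit of value $2^i$ earns $\xi2^{i-k}$ for $i<k$, and $1/2+\xi$ for $i=k$. The return lies in $[0,1]$ and strictly increases with the counter. By induction, $\tau_t$ stores $t+1$ for $t\le2^k-1$. The top bit is first written at $t=2^k-1$, which proves the claim.

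*Part 2.* Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. We may assume that it takes at least two steps and accepts by entering an absorbing state on its first cell.

Encode each cell, including any head state, by a constant number of bits, with one designated bit indicating acceptance. Let $k$ be the total number of bits. XOR all configurations with the initial one. One machine step is then a map $\Phi:\{0,1\}^k\to\{0,1\}^k$, started at $0$, in which each output bit depends on $O(1)$ input bits.

Use $d=2k$ memory bits. The program computes $\Phi$ on the first $k$ bits by a chain of constant-depth decision trees. It then increments a $k$-bit counter modulo $2^k$ on the remaining bits. Writing the accept bit earns $1/2$, and writing the counter bit of value $2^i$ earns $\xi2^{i-k}$. This instance can be built in polynomial time.

Along the orbit, the accept bit is never cleared. The return therefore increases strictly until the counter overflows, and $\tau_t$ has memory $(\Phi^{t+1}(0),\,t+1)$ for $t\le2^k-2$. By then, the orbit has visited every configuration it will ever visit.

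If the machine accepts, the gain reaches $1/4$. Otherwise no rollout ever writes the accept bit, the overflowing rollout is rejected in every later round, and the gain stays at most $\xi$. ∎
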